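# Posterior-Local Survey Payoffs and the Logarithm: Bounds and Characterizations without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study truthful surveys of an infinite population with a common prior unknown to the planner, when equilibrium payoffs are determined by the type probabilities and the posteriors of the realized state. Cvitanić, Prelec, Radas and Šikić proved that such payoffs are logarithmic under smoothness and separability conditions. We assume only that there are at least three states and that the payoffs are symmetric and strictly incentive compatible for every positive prior. We prove that payoff differences are then logarithmic up to an explicit factor, which tends to one with the largest log-odds gap between neighboring posteriors. With $M$ types, the payoffs are exactly logarithmic if and only if their differences contain no joint interaction of all $M$ posteriors, and a sharp inequality bounds the error by the size of that interaction. Finally, we classify the payoffs that a single mechanism can implement for every positive prior. They are Riemann sums for the logarithm.

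**Key words:** proper scoring rules, Bayesian Truth Serum, locality, functional inequalities, mechanism implementation

## 1 Introduction

A planner wants honest answers to a multiple choice question from a large population of Bayesian respondents, without using their common prior. The Bayesian Truth Serum (BTS) of Prelec (2004) achieves this. In equilibrium it pays each respondent the logarithm of his posterior probability of the realized state, plus a term common to everybody. To what extent is this logarithm forced?

Cvitanić, Prelec, Radas and Šikić (2020), henceforth CPRS, study the question under incentive compatibility (IC) and posterior locality (PstLoc). Their main theorem (Theorem 3.1; we use the numbering of the preprint version) derives the logarithm from three further hypotheses:

- The payoffs have Taylor series expansions.
- The mixed derivative of the payoff difference of two types, in their two posteriors, does not depend on any other posterior.
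- The individual component of the payoff is symmetric in the type probabilities.

They also give a non-logarithmic example, and show that smooth payoff differences are logarithmic to first order near a tie.

Our results need none of the three hypotheses, and not even measurability of the payoffs. Suppose there are $N\ge3$ states and $M\ge2$ types. The first result, Theorem 3.1, is

$$\text{IC}+\text{PstLoc}\ \Longrightarrow\ \text{payoff differences are logarithmic up to a factor } e^{\pm c_Nd}.$$

Here $d$ is the largest log-odds gap between neighboring posteriors. We obtain $c_N=3/2$ for $N=3,4$, and the best possible value $c_N=1$ for $N\ge5$. Thus, when the posteriors are finely spaced, all such payoff systems are nearly logarithmic.

The main result, Theorem 3.2, says that under IC and PstLoc,

$$\text{logarithmic scoring}\iff\text{no }M\text{-way interaction in payoff differences}.$$

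The condition on the right allows arbitrary interactions among any $M-1$ posteriors. The equivalence follows from a sharp inequality between the departure from the logarithm and the size of the $M$-way interaction, and it contains the theorem of CPRS. Our methods also yield the logarithm when scores are averages of comparisons with at most $M-2$ random peers, or when adding a type of vanishing probability has a vanishing effect on the other types.

We then turn to implementation. Theorem 4.1 describes exactly the systems satisfying IC and PstLoc that one scoring function can produce in equilibrium for every positive prior. Their payoff differences are Riemann sums for a multiple of $\int dt/t$, with the posteriors as partition points. The two BTS questions suffice to implement all of them.

**Relationship to existing literature.** For one respondent, the logarithm is essentially the only local proper scoring rule (Savage 1971, Bernardo 1979). Fischer (1972) and Aczél and Ostrowski (1973) solve the corresponding inequality without regularity assumptions, and Dawid, Lauritzen and Parry (2012) study wider notions of locality. CPRS reduce their problem to the one-respondent case by separating variables. That reduction is not available here, because a change in one type's posterior may change all payoffs in an arbitrary way. Cvitanić, Prelec, Radas and Šikić (2019) characterize BTS by seven axioms, of which the decisive one is additivity. Our Corollary 3.1 obtains the logarithm for pairwise comparisons from incentive compatibility, when $M\ge3$. Borrowed techniques are credited where they are used.

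Section 2 describes the model, Section 3 studies equilibrium payoffs, and Section 4 treats implementation. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Model, Definitions and Assumptions

### 2.1 The model

We use the model of CPRS. The state $\Omega$ takes values in $\{1,\dots,N\}$. There are countably infinitely many risk-neutral players. Their types $T^r\in[M]=\{1,\dots,M\}$ are i.i.d. given $\Omega$. **Throughout, $N\ge3$ and $M\ge2$.**

Player $r$ submits a response $a^r$ and receives $f(a^r,a^{-r})$. The scoring function $f$ is measurable, does not depend on the prior, and is unchanged when finitely many of the other responses are permuted.

### 2.2 Priors and posteriors

A prior is *positive* if every type-state pair has positive probability. It is described by

$$s_k=\Pr(T^r=k),\qquad z^i_k=\Pr(\Omega=i\mid T^r=k).$$

The vector $S=(s_k)$ is any positive probability vector. The *columns* $z^i=(z^i_1,\dots,z^i_M)\in(0,1)^M$ are arbitrary subject to $\sum_i z^i=\mathbf 1=(1,\dots,1)$. If the realized state has column $x$, the population share of type $l$ is

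$$\pi_l(x;S)=\frac{s_lx_l}{\sum_m s_mx_m}.$$

### 2.3 Equilibrium payoffs

Posterior locality means that the equilibrium payoff of type $k$ in state $i$ has the form $F^i_k(z^i;S)$. CPRS write this as $F_i(z^i_k,z^i_{-k};s_k,s_{-k})$. We set

$$D^i_{kj}=F^i_k-F^i_j,$$

and omit $S$ when it is fixed.

**Definition 2.1 (CPRS).** A family of real functions $F^i_k(x;S)$, $x\in(0,1)^M$, is a *Posterior-Local Equilibrium Payoff System* (PLEPS) if it has the following properties.

(i) *Symmetry.* The value $F^i_k(x;S)$ is unchanged when the types are relabeled simultaneously in $k$, $x$ and $S$.

(ii) *Incentive compatibility.* For every positive prior and all types $k,j$ with $(z^i_k)_i\ne(z^i_j)_i$,

$$\sum_i z^i_k\,D^i_{kj}(z^i;S)\;>\;0\;>\;\sum_i z^i_j\,D^i_{kj}(z^i;S).\tag{2.1}$$

The two inequalities say that neither type wants to imitate the other. As in Definition 2.1 of CPRS, all positive priors are admitted, including those in which two states induce the same distribution of types. Our proofs use such priors.

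A PLEPS is *budget-balanced* if $\sum_l\pi_lF^i_l=0$ identically. Subtracting $\sum_l\pi_lF^i_l$ from all payoffs balances any PLEPS.

## 3 Possible equilibrium payoffs

### 3.1 The logarithm and other examples

We call a PLEPS *logarithmic* if

$$F^i_k(x;S)=\lambda(S)\log x_k+H^i(x;S),$$

where $\lambda(S)>0$ and $H^i$ does not depend on $k$. Such payoffs satisfy (2.1) by the Gibbs inequality. A second family will turn out to be equally basic.

**Example 3.1 (Riemann sums).** Let $v_1<\dots<v_n$ be the distinct coordinates of $x$. Fix $\lambda>0$. Choose tags $\tau_m\in[v_m,v_{m+1}]$ and a number $H$, all of which may depend on $x$, and put

$$F_k(x)=H+\lambda\sum_{m:\ v_{m+1}\le x_k}\frac{v_{m+1}-v_m}{\tau_m}\tag{3.1}$$

in every state. Summing over the intervals that lie between $x_j$ and $x_k$, we find

$$g_{kj}(x):=x_kD_{kj}(x)-\lambda(x_k-x_j)=\lambda\sum(v_{m+1}-v_m)\Big|\frac{x_k}{\tau_m}-1\Big|\ \ge 0 .$$

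Because each type's posteriors sum to one,

$$\sum_i z^i_kD_{kj}(z^i)=\sum_i g_{kj}(z^i).\tag{3.2}$$

Take $H=0$. The *left rule*, $\tau_m=v_m$, has $g_{kj}(x)>0$ whenever $x_k>x_j$. The *right rule*, $\tau_m=v_{m+1}$, has $g_{kj}(x)>0$ whenever $x_k<x_j$. If two types have different beliefs, both orders occur among the columns. Hence both rules are PLEPS's.

### 3.2 How far from logarithmic can equilibrium payoffs be?

Incentive compatibility alone gives the following estimate, which replaces smoothness in the rest of the paper. It is proved in the Appendix.

**Proposition 3.1.** *For every PLEPS and every $S$ there is a unique $\lambda=\lambda(S)>0$ such that the following holds for all $i,k,j,x$. If $x_k=x_j$, then $D^i_{kj}(x)=0$. If $p=x_k>q=x_j$, then*

$$\frac{\lambda(p-q)}{pR}\le D^i_{kj}(x)\le\frac{\lambda(p-q)R}{q},\qquad R=\frac{1-q}{1-p}\,e^{\gamma(p-q)},\quad\gamma=\frac{N-1}{(N-2)^2}.\tag{3.3}$$

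We call $\lambda(S)$ the *scale* of the PLEPS. Let $\ell(t)=\log\frac{t}{1-t}$. For $x_k>x_j$, define the *mesh* $d_{kj}(x)$ as the largest value of $\ell(v')-\ell(v)$, where $v<v'$ are consecutive values among the coordinates of $x$ in $[x_j,x_k]$.

**Theorem 3.1.** *Let $c_N=3/2$ for $N=3,4$ and $c_N=1$ for $N\ge5$. Every PLEPS satisfies, whenever $x_k>x_j$,*

$$e^{-c_Nd_{kj}(x)}\ \le\ \frac{D^i_{kj}(x;S)}{\lambda(S)\log(x_k/x_j)}\ \le\ e^{c_Nd_{kj}(x)}.\tag{3.4}$$

*For no $N$ and $M$ can $c_N$ be replaced by a constant smaller than one.*

**Proof.** Put $p=x_k$, $q=x_j$, $\delta=p-q$, $u=\log(p/q)$ and $d=\ell(p)-\ell(q)$. Comparing power series gives $-\log(1-v)\ge ve^{v/2}$ for $0\le v<1$, and $e^u-1\ge ue^{u/2}$. Take $v=\delta/p$. Since $v\ge\delta$ and $u\ge\delta$,

$$\delta/p\le ue^{-\delta/2},\qquad \delta/q\ge ue^{\delta/2}.$$

The lower and upper bounds in (3.3) equal $\lambda(\delta/q)e^{-d-\gamma\delta}$ and $\lambda(\delta/p)e^{d+\gamma\delta}$. Therefore

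$$\Big|\log\frac{D^i_{kj}(x)}{\lambda u}\Big|\le d+\Big(\gamma-\frac12\Big)\delta\le c_Nd .$$

The last step uses $\gamma\le4/9$ when $N\ge5$, and $\gamma\le2$, $\delta\le d/4$ otherwise. Apply this estimate to each pair of consecutive values in $[x_j,x_k]$ and add. Both the payoff differences and the logarithms telescope, which gives (3.4).

For the last claim, use the left rule with no coordinate strictly between $q$ and $p$. Its scale is the $\lambda$ of (3.1), and the ratio in (3.4) is $(e^u-1)/u$. With $p$ fixed and $q\to0$, the logarithm of this ratio is asymptotic to $d$. ∎

In particular, for every compact interval $I\subset(0,1)$ there is a constant $K_I$ such that

$$\big|D^i_{kj}(x)-\lambda\log(x_k/x_j)\big|\le K_I\,\lambda\,(x_k-x_j)^2\qquad\text{if }x_k,x_j\in I,\tag{3.5}$$

whatever the other coordinates are.

### 3.3 When are equilibrium payoffs exactly logarithmic?

For $u,v\in(0,1)^M$ and $C\subseteq[M]$, let $(u_C,v_{-C})$ be the point that agrees with $u$ on $C$ and with $v$ elsewhere. For an arbitrary function $g$ on $(0,1)^M$, define

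$$\Box(g;u,v)=\sum_{C\subseteq[M]}(-1)^{|C|}g(u_C,v_{-C}),\qquad \|g\|=\sup\frac{|\Box(g;u,v)|}{\prod_l|v_l-u_l|}.$$

The supremum is over $u,v$ that differ in every coordinate. If they agree in some coordinate, then $\Box(g;u,v)=0$. For smooth $g$ we have $\|g\|=\sup|\partial_1\cdots\partial_Mg|$.

We say that $g$ has *no $M$-way interaction* if it is a finite sum of functions of at most $M-1$ coordinates each. This is equivalent to $\|g\|=0$. Indeed, $\Box$ annihilates each such summand. Conversely, one fixes $u$ and solves $\Box(g;u,v)=0$ for $g(v)$.

Terms common to all types do not affect incentives. We therefore measure the interaction of a PLEPS by

$$\varepsilon^i(S)=\inf_H\ \max_l\ \|F^i_l(\cdot\,;S)-H\|\ \in[0,\infty],$$

where $H$ ranges over all real functions on $(0,1)^M$. Our main result is the following.

**Theorem 3.2.** *Consider any PLEPS, with scale $\lambda(S)$.*

*(a) For all $i$, $S$ and $x$ with $x_k>x_j$,*

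$$\Big|D^i_{kj}(x;S)-\lambda(S)\log\frac{x_k}{x_j}\Big|\ \le\ \varepsilon^i(S)\int_{x_j}^{x_k}\sum_{l=1}^M\prod_{m\ne l}|x_m-t|\,dt.\tag{3.6}$$

*(b) The PLEPS is logarithmic if and only if none of the differences $D^i_{kj}(\cdot\,;S)$ has an $M$-way interaction. If it is logarithmic and budget-balanced, then*

$$F^i_k(x;S)=\lambda(S)\Big(\log x_k-\sum_l\pi_l(x;S)\log x_l\Big).$$

*(c) The bound (3.6) is sharp at every point. Given $x$ with $x_k>x_j$, and $S$ with distinct entries, some PLEPS with $0<\varepsilon^i(S)<\infty$ attains equality there.*

The proof rests on an interpolation lemma, established in the Appendix.

**Lemma 3.1.** *Let $E_1,\dots,E_M$ be real functions on $(0,1)^M$, and let $x_k>x_j$. Suppose there is $K$ such that $|E_l(y)-E_m(y)|\le K(y_l-y_m)^2$ for all $l,m,y$ with $y_l,y_m\in[x_j,x_k]$. Then*

$$|E_k(x)-E_j(x)|\le\max_l\|E_l\|\int_{x_j}^{x_k}\sum_{l}\prod_{m\ne l}|x_m-t|\,dt .$$

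**Proof of Theorem 3.2.** (a) Fix $i$, $S$ and $H$, and let $E_l(y)=F^i_l(y)-\lambda\log y_l-H(y)$. The hypothesis of the lemma holds by (3.5). Since $M\ge2$, the function $\log y_l$ has no $M$-way interaction, so $\|E_l\|=\|F^i_l-H\|$. Apply the lemma and take the infimum over $H$.

(b) Logarithmic differences are sums of functions of one coordinate. Conversely, if the differences have no $M$-way interaction, the choice $H=F^i_1$ shows that $\varepsilon^i(S)=0$. By (a), $F^i_k-\lambda\log x_k$ does not depend on $k$. Budget balance determines this common term.

(c) Call the given data $x^*$ and $S^*$. Let $\sigma_l(t)$ be the sign of $\prod_{m\ne l}(x^*_m-t)$, and fix $0<\eta<1/(2M)$. For $n\in[M]$ set

$$P_n(x)=\int_0^{x_n}\sum_l\sigma_l(t)\prod_{m\ne l}(x_m-t)\,dt,\qquad F^i_n(x;S^*)=\log x_n+\eta P_n(x).$$

Define $F$ on rearrangements of $S^*$ by relabeling, which is unambiguous because the entries are distinct. For every other $S$ let $F^i_n=\log x_n$. This family is symmetric.

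For $n\ne n'$, each product in the integrand contains $x_n-t$ or $x_{n'}-t$. Hence $|P_n-P_{n'}|\le M(x_n-x_{n'})^2$. Pinsker's inequality for probability vectors gives

$$\sum_ip_i\log(p_i/q_i)\ge\tfrac12\Big(\sum_i|p_i-q_i|\Big)^2\ge\tfrac12\sum_i(p_i-q_i)^2 .$$

Since $\eta M<1/2$, (2.1) follows. So $F$ is a PLEPS, and its scale is one.

For $l\ne n$, the $l$-th term of $P_n$ does not involve $x_l$. Only the term $l=n$ contributes to $\Box$, and

$$\Box(P_n;u,v)=\prod_{m\ne n}(v_m-u_m)\int_{u_n}^{v_n}\sigma_n(t)\,dt .$$

Thus $\varepsilon^i(S^*)\le\eta$. At $x^*$, the left side of (3.6) is $\eta$ times the integral on the right, and that integral is positive. By (a), $\varepsilon^i(S^*)=\eta$ and equality holds. ∎

**Remark 3.1.** Part (b) implies Theorem 3.1 of CPRS, which concerns $M\ge3$. Their Assumption 3.1 makes $\partial_k\partial_jD^i_{kj}$ independent of all other coordinates. By the mean value theorem, the mixed finite difference of $D^i_{kj}$ in $x_k$, $x_j$ and any third coordinate then vanishes, and so $\|D^i_{kj}\|=0$. For $M=3$ our condition is the derivative-free form of theirs. For $M\ge4$ it replaces their conditions of order three by a single condition of order $M$ for each pair.

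The restriction $N\ge3$ is needed. For $N=2$, the quadratic payoff $-(1-x_k)^2$ satisfies (2.1).

**Remark 3.2.** A polynomial relative of $P_n$ is $\int_0^{x_n}\prod_m(t-x_m)\,dt$. Differences of these integrals are known as quasi-invariants of the symmetric group; see Bandlow and Musiker (2008). For $M=3$, multiplying this integral by $-12$ gives the polynomial in Example 3.1 of CPRS, up to a symmetric term.

### 3.4 Two further routes to the logarithm

A common design compares a respondent with a few randomly drawn peers and averages the result.

**Corollary 3.1.** *Suppose a PLEPS has the form*

$$F^i_k(x;S)=\sum_{l_1,\dots,l_n}\pi_{l_1}\cdots\pi_{l_n}\,h^i_{k,l_1,\dots,l_n}(x_k,x_{l_1},\dots,x_{l_n};S),$$

*with arbitrary functions $h$. If $n\le M-2$, it is logarithmic. The conclusion fails for $n=M-1$.*

**Proof.** Let $W(x)=\sum_ms_mx_m\in(0,1)$ and $E_k=W^n\,(F^i_k-\lambda\log x_k)$. By (3.5), Lemma 3.1 applies. Since $W\pi_l=s_lx_l$, each $E_k$ is a sum of functions of at most $n+1\le M-1$ coordinates. Hence $\|E_k\|=0$ for all $k$, and all the $E_k$ coincide.

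When $n=M-1$, every PLEPS has the displayed form. Let $h$ equal $F^i_k/\prod_{l\ne k}\pi_l$ on one tuple listing all types other than $k$, and zero on the remaining tuples. The left rule is then a counterexample. ∎

The next condition compares surveys with different numbers of answers. It places no restriction on the functional form.

**Corollary 3.2.** *Fix $N$, and suppose a PLEPS is given for every $M\ge2$. Write $S_\eta=((1-\eta)S,\eta)$. Assume that, for all $M$, $i$, $S$, $x\in(0,1)^M$, $y\in(0,1)$ and $k,j\le M$,*

$$\lim_{\eta\downarrow0}D^i_{kj}\big((x,y);S_\eta\big)=D^i_{kj}(x;S).$$

*Then every one of these PLEPS's is logarithmic.*

**Proof.** Take $x_k>x_j$, put $d=\ell(x_k)-\ell(x_j)$, and apply (3.4) to both systems. As $\eta\downarrow0$, the upper and lower limits of $\lambda(S_\eta)/\lambda(S)$ lie in $[e^{-2c_Nd},e^{2c_Nd}]$. Since $d>0$ is arbitrary, $\lambda(S_\eta)\to\lambda(S)$.

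We claim that (3.4) remains true, for all $M$, $S$ and $x$, if the mesh is computed from the coordinates of $x$ together with any finite set $Y\subset(0,1)$. For $Y=\emptyset$ this is Theorem 3.1. Otherwise pick $y\in Y$, apply the claim for $Y\setminus\{y\}$ to $(x,y)$ and $S_\eta$, and let $\eta\downarrow0$. The claim follows by induction on $|Y|$. Choosing $Y$ so that the mesh tends to zero gives $D^i_{kj}=\lambda\log(x_k/x_j)$. ∎

## 4 Implementation

Call a PLEPS *universally implementable* if there is a scoring function with the following property. For every positive prior, there is a Bayesian Nash equilibrium in which all players use the same pure strategy and type $k$ almost surely receives $F^i_k(z^i;S)$ in state $i$.

Call a family $F$ *homogeneous* if $F^i_k(x;S)=F^{i'}_k(tx;S)$ for all $k$, $S$, all states $i,i'$, and all $x,tx\in(0,1)^M$. We then drop the index $i$ and extend $F$ to $(0,\infty)^M$ by scaling.

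**Theorem 4.1.** *For a symmetric family $F$, the following are equivalent.*

*(a) $F$ is a universally implementable PLEPS.*

*(b) $F$ is a homogeneous PLEPS.*

*(c) $F$ is homogeneous, and for each $S$ it has the Riemann form (3.1) with some $\lambda(S)>0$. Moreover, for no $S$ and no ordered pair $(k,j)$ does $g_{kj}$ vanish both at a point with $x_k>x_j$ and at a point with $x_k<x_j$.*

*When these hold, $F$ can be implemented by asking each player only for his answer and his prediction of the answer frequencies. Truth-telling is then a strict equilibrium for every positive prior under which distinct types have distinct posteriors.*

The proof is in the Appendix. The last condition in (c) serves only to make the incentives strict. It holds, for instance, if all tags are interior.

**Remark 4.1.** Every universally implementable PLEPS satisfies

$$\sup_{x,k,j}D_{kj}(x;S)\ge(M-1)\lambda(S).$$

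Indeed, if $x_l=\eta^l$ with $0<\eta<1$, then each of the $M-1$ fractions in (3.1) is at least $1-\eta$. The right rule attains the bound, because each of its fractions is below one. It therefore has the smallest possible spread for a given scale, whereas the logarithm has infinite spread.

**Remark 4.2.** The step from (a) to (b) uses priors in which two states induce the same distribution of types. Proposition 4.1 of CPRS identifies states with type distributions, and so concerns implementation on a smaller class of priors. We do not claim that homogeneity is necessary on that class.

## 5 Conclusions

With at least three states, symmetry, posterior locality and incentive compatibility for all positive priors determine payoff differences up to a scale and an explicit error. Smoothness plays no role. The remaining freedom comes from the joint interaction of all types, and the logarithm is exact precisely when that interaction is absent. For universally implementable payoffs, the freedom in the differences amounts to choosing the tags of a Riemann sum.

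We have not determined the best constant in (3.4) for $N=3,4$. Finite populations also lie outside our analysis.

## 6 Appendix

In the next two lemmas and the proof of Proposition 3.1, fix a PLEPS, a vector $S$ and types $k\ne j$, and write $D^i=D^i_{kj}$. A column $x$ is *tied* if $x_k=x_j$. The $k$-th unit vector is $e_k$, and $a,b,c$ denote distinct states.

**Lemma 6.1.** *$D^i(x)$ is positive, zero or negative according as $x_k-x_j$ is.*

For $x_k\ne x_j$ this is the ranking theorem of CPRS (their Theorem 3.2), and Step 1 below is the argument of Schervish (1989) that they use. We also need the case of ties, which symmetry does not settle when $s_k\ne s_j$. We therefore give a full proof.

**Proof.** Take tied columns $w^1,\dots,w^N$ summing to $\mathbf 1$. Put $q_i=w^i_k=w^i_j$ and $\phi_i(t)=D^i(w^i+te_k)$. For any nonzero vector $(t_i)$ with $\sum_i t_i=0$ and all $q_i+t_i>0$, (2.1) reads

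$$\sum_iq_i\phi_i(t_i)<0<\sum_i(q_i+t_i)\phi_i(t_i).\tag{6.1}$$

Below, shifts $t_i$ that are not listed are zero.

*Step 1: one-sided bounds.* Let

$$\mu_{ab}=-\frac{\sum_{i\ne a,b}q_i\phi_i(0)}{q_a+q_b}.$$

Take $(t_a,t_b)=(t,-t)$ with $0<t<q_b$. With $A=\phi_a(t)-\mu_{ab}$ and $B=\phi_b(-t)-\mu_{ab}$, (6.1) becomes

$$q_aA+q_bB<0<(q_a+t)A+(q_b-t)B.$$

Subtraction gives $A>B$. The left inequality then forces $B<0$, and the right one forces $A>0$. So

$$\phi_b(-t)<\mu_{ab}<\phi_a(t),\qquad 0<t<q_b.\tag{6.2}$$

*Step 2: local boundedness.* Fix $0<\eta<\min_iq_i$. By (6.2), each $\phi_i$ is bounded below on $(0,\eta)$ and above on $(-\eta,0)$. Let $0<t<\eta$. The left inequality in (6.1), with $(t_a,t_b,t_c)=(t,\eta-t,-\eta)$, now bounds $\phi_a(t)$ from above, uniformly in $t$. The right inequality, with the opposite shifts, bounds $(q_a-t)\phi_a(-t)$ from below, and $q_a-t>q_a-\eta>0$. Hence every $\phi_i$ is bounded on $(-\eta,\eta)$.

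*Step 3: ties.* By (6.1) and Step 2, $\sum_iq_i\phi_i(t_i)=O(\max_i|t_i|)$ for small nonzero shift vectors. Put

$$\kappa=\sum_iq_i\phi_i(0),\qquad \psi_i(t)=q_i\big(\phi_i(t)-\phi_i(0)\big)+\kappa .$$

For small $t\ne0$ of either sign, the shifts $(t,-t)$ and $(2t,-t,-t)$ give

$$\psi_a(t)+\psi_b(-t)=\kappa+O(|t|),\qquad \psi_a(2t)+\psi_b(-t)+\psi_c(-t)=2\kappa+O(|t|).$$

Subtract the first relation, for $(a,b)$ and for $(a,c)$, from the second. This gives $\psi_a(2t)=2\psi_a(t)+O(|t|)$. The finite number $\limsup_{t\to0,\,t\ne0}|\psi_a(t)|$ thus equals twice itself, so it is zero. This holds for every $a$.

The first relation now gives $\kappa=0$, and consequently each $\phi_a$ is continuous at $0$. By (6.2), $\phi_b(0)\le\phi_a(0)$ for all $a\ne b$. The numbers $\phi_i(0)$ are therefore equal, and their weighted mean $\kappa$ is zero. Any tied column can be completed to a family $w^1,\dots,w^N$ as above. So $D^i$ vanishes on tied columns, and $\mu_{ab}=0$.

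*Step 4: signs.* Suppose $t=x_k-x_j>0$. Take $w^a=x-te_k$ and $w^b=\theta(\mathbf 1-w^a)$, and divide the remainder equally among the other states. Since $t<1-x_j$, we have $q_b>t$ for $\theta<1$ close to one. Then (6.2) gives $D^a(x)>0$. The case $x_k<x_j$ follows by exchanging $k$ and $j$. ∎

Write $x^+=\max(x_k,x_j)$ and $x^-=\min(x_k,x_j)$. Suppose that columns $z^i$ sum to $\mathbf 1$, that $z^a$ is not tied, and that every other gap $z^i_k-z^i_j$ is zero or has the sign opposite to the gap of $z^a$. By Lemma 6.1, (2.1) becomes

$$(z^a)^-|D^a(z^a)|<\sum_{i\ne a}(z^i)^+|D^i(z^i)|,\qquad (z^a)^+|D^a(z^a)|>\sum_{i\ne a}(z^i)^-|D^i(z^i)|.\tag{6.3}$$

For untied $x$, let $\rho^i(x)=D^i(x)/(x_k-x_j)>0$. Let $w=\mathbf 1/N$.

**Lemma 6.2.** *There is $\lambda>0$, independent of $i$, $k$ and $j$, such that $\rho^i(x)\to N\lambda$ as $x\to w$ through untied columns.*

**Proof.** If all columns in (6.3) are within a small distance $\eta$ of $w$, then

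$$|D^a(z^a)|=(1+O(\eta))\sum_{i\ne a}|D^i(z^i)|,\tag{6.4}$$

with a constant depending only on $N$. Let $\phi_i(t)=D^i(w+te_k)$. Apply (6.4) to the shifts $(s+t,-s,-t)$, $(s,-s,0)$ and $(t,0,-t)$ in the first three states. For small $s,t>0$ this gives

$$\phi_1(s+t)=\big(1+O(s+t)\big)\big(\phi_1(s)+\phi_1(t)\big).\tag{6.5}$$

We now use a dyadic limit in the manner of Hyers (1941). By the case $s=t$, consecutive terms of the sequence $\log\big(2^n\phi_1(2^{-n}t)\big)$ differ by $O(2^{-n}t)$. Hence

$$A(t)=\lim_n2^n\phi_1(2^{-n}t)$$

exists in $(0,\infty)$ for every $t>0$, and $A(t)=(1+O(t))\phi_1(t)$ for small $t$. By (6.5), $A$ is additive. Being positive, it is increasing and therefore linear, say $A(t)=N\lambda t$. Thus $\phi_1(t)/t\to N\lambda$ as $t\downarrow0$.

By (6.4), $|\phi_a(t)|/|\phi_b(-t)|\to1$ as $t\downarrow0$, for all $a\ne b$. Any two states have a common third partner, so $\phi_i(t)/t\to N\lambda$ as $t\downarrow0$ for every $i$. The same comparison then gives this limit as $t\uparrow0$.

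For untied $x$ near $w$, take $z^a=x$ and $z^b=w-(x_k-x_j)e_k$. Divide $\mathbf 1-z^a-z^b$ equally among the other $N-2$ states. These columns are tied and close to $w$, so (6.4) gives $\rho^a(x)\to N\lambda$.

Finally, $\rho^i$ is unchanged when $k$ and $j$ are exchanged. If $l$ is a third type, Lemma 6.1 gives $D^i_{kj}(w+te_k)=D^i_{kl}(w+te_k)$. Hence $\lambda$ is the same for all pairs. ∎

**Proof of Proposition 3.1.** Ties are covered by Lemma 6.1. Define

$$Jx=\frac{\mathbf 1-x}{N-1}.$$

Since $N\ge3$, this map is a contraction of $(0,1)^M$ with fixed point $w$. It multiplies the gap $x_k-x_j$ by $-1/(N-1)$. For untied $x$, apply (6.3) with $x$ in state $a$ and $Jx$ in all other states, and divide by $|x_k-x_j|$:

$$x^-\rho^a(x)<(Jx)^+\max_i\rho^i(Jx),\qquad x^+\rho^a(x)>(Jx)^-\min_i\rho^i(Jx).$$

Set

$$U(x)=x^-\max_i\rho^i(x),\qquad L(x)=x^+\min_i\rho^i(x),\qquad\theta_n=\frac{(J^nx)^+}{(J^nx)^-}.$$

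Then $U(x)\le\theta_1U(Jx)$ and $L(x)\ge L(Jx)/\theta_1$. By Lemma 6.2, both $U(J^nx)$ and $L(J^nx)$ tend to $\lambda$. Iteration gives

$$U(x)\le\lambda\prod_{n\ge1}\theta_n,\qquad L(x)\ge\lambda\Big/\prod_{n\ge1}\theta_n .$$

Let $p=x_k>q=x_j$. Then $\theta_1=(1-q)/(1-p)$. For $n\ge2$, all coordinates of $J^nx$ exceed $(N-2)/(N-1)^2$, and its gap has size $(p-q)(N-1)^{-n}$. Hence

$$\sum_{n\ge2}\log\theta_n\le\frac{p-q}{N-2}\sum_{n\ge2}(N-1)^{2-n}=\gamma(p-q).$$

So $\prod_n\theta_n\le R$, which proves (3.3). Letting $p\downarrow q$ in (3.3), after division by $p-q$, shows that $\lambda$ is unique. ∎

**Proof of Lemma 3.1.** We may assume that $\varepsilon=\max_l\|E_l\|$ is finite. For $t\in[x_j,x_k]$, let $(t_C,x_{-C})$ be the point obtained from $x$ by setting all coordinates in $C$ equal to $t$. Define

$$\Psi(t)=\sum_{\emptyset\ne C\subseteq[M]}(-1)^{|C|-1}E_{\min C}(t_C,x_{-C}).$$

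By hypothesis, the index $\min C$ may be replaced by the index of any coordinate of the argument that equals $t$.

Take $t=x_k$. For nonempty $C$ not containing $k$, the terms for $C$ and $C\cup\{k\}$ have the same argument, and they cancel. Only $C=\{k\}$ remains, so $\Psi(x_k)=E_k(x)$. In the same way, $\Psi(x_j)=E_j(x)$.

Now let $x_j\le t<t'\le x_k$. For $0\le l\le M$, let $u^l$ be the vector whose first $l$ coordinates equal $t'$ and whose other coordinates equal $t$. Moving the coordinates in $C$ one at a time gives

$$E_{\min C}(t'_C,x_{-C})-E_{\min C}(t_C,x_{-C})=\sum_{l\in C}\big[E_{\min C}(u^l_C,x_{-C})-E_{\min C}(u^{l-1}_C,x_{-C})\big].$$

At each of these points, all coordinates in $C$ belong to $\{t,t'\}$. Replacing $E_{\min C}$ by $E_l$ in the $l$-th bracket therefore changes it by at most $2K(t'-t)^2$. Consequently,

$$\Psi(t')-\Psi(t)=\sum_l\ \sum_{C\ni l}(-1)^{|C|-1}\big[E_l(u^l_C,x_{-C})-E_l(u^{l-1}_C,x_{-C})\big]+O\big((t'-t)^2\big).$$

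Let $v^l$ be $x$ with its $l$-th coordinate replaced by $t'$. The inner sum is exactly $\Box(E_l;u^{l-1},v^l)$, as one sees by pairing the sets $C\setminus\{l\}$ and $C$ in the definition of $\Box$. This box has side $t'-t$ in coordinate $l$, and side $|x_m-t|$ or $|x_m-t'|$ in coordinate $m\ne l$. Hence

$$|\Psi(t')-\Psi(t)|\le\varepsilon\,(t'-t)\sum_l\prod_{m\ne l}|x_m-t|+O\big((t'-t)^2\big),$$

with a constant depending only on $K$, $M$ and $\varepsilon$. Sum over a partition of $[x_j,x_k]$ into $n$ equal parts and let $n\to\infty$. The error terms total $O(1/n)$, and the main terms converge to $\varepsilon$ times the stated integral. ∎

**Proof of Theorem 4.1.**

*(a) implies (b).* Fix $S$, $x$ and states $i\ne i'$. For small $t>0$, place $x$ in state $i$ and $tx$ in state $i'$. Divide $\mathbf 1-(1+t)x$ equally among the remaining states.

The two columns give the same type shares, so the sequence of types has the same conditional law in states $i$ and $i'$. Player $r$'s equilibrium score is a measurable function of that sequence. Its almost sure values on $\{T^r=k\}$ in the two states must therefore agree. Thus $F^i_k(x)=F^{i'}_k(tx)$ for all small $t>0$.

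Given proportional columns $x,x'$ and any states $i,i''$, choose $i'\notin\{i,i''\}$. Comparing both with one small multiple of $x$ in state $i'$ gives $F^i_k(x)=F^{i''}_k(x')$.

*(b) implies (c).* Let $p=x_k>q=x_j$. Apply (3.3) to $tx$ and let $t\downarrow0$. Then $R\to1$, while the other quantities are unchanged. Hence

$$\lambda(p-q)/p\le D_{kj}(x)\le\lambda(p-q)/q .$$

For consecutive values $q=v_m$ and $p=v_{m+1}$, the payoff increment is therefore $\lambda(v_{m+1}-v_m)/\tau_m$ for some $\tau_m\in[v_m,v_{m+1}]$. Tied types have equal payoffs, so (3.1) follows.

Suppose that $g_{kj}(x)=g_{kj}(y)=0$, with $x_k>x_j$ and $y_k<y_j$. The function $g_{kj}$ is homogeneous of degree one. We may thus rescale $x$ and $y$ so that $x_k-x_j=y_j-y_k$ and all coordinates of $x+y$ are below one. Complete them with $N-2$ equal columns, which are tied. Then the sum (3.2) is zero, contrary to (2.1).

*(c) implies (b).* All terms on the right of (3.2) are nonnegative. If the beliefs of $k$ and $j$ differ, there are columns with gaps of both signs, so some term is positive. Applying this to $(k,j)$ and to $(j,k)$ gives (2.1).

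*(b) implies (a), and the final assertion.* Player $r$ reports an answer $k^r\in[M]$ and a probability vector $y^r$ on $[M]$. Let $\hat\pi_k$ be the limiting frequency of answer $k$. Let $\bar y_k=(\bar y_{kl})_l$ be the limiting arithmetic mean of the predictions of those who answer $k$. If one of these limits fails to exist or has a zero entry, everybody receives zero. Otherwise set

$$\hat s_k=\frac{\bar y_{1k}/\bar y_{k1}}{\sum_l\bar y_{1l}/\bar y_{l1}},\qquad\hat x_k=\frac{\hat\pi_k}{\hat s_k},$$

and pay player $r$

$$F_{k^r}(\hat x;\hat S)-\big|y^r-\bar y_{k^r}\big|^2 .$$

The recovery of posterior ratios from predictions follows Prelec, Seung and McCoy (2017). Penalizing disagreement among players with the same answer is an idea used by Radanovic and Faltings (2014).

Under truth-telling, type $k$ predicts $y_{kl}=\Pr(T^{r'}=l\mid T^r=k)$, where $r'\ne r$. Exchangeability gives $s_1y_{1k}=s_ky_{k1}$, so $\hat S=S$. In state $i$, the strong law of large numbers and Bayes' rule give $\hat x=z^i/\Pr(\Omega=i)$ almost surely. By homogeneity, type $k$ receives $F_k(z^i;S)$.

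One player's deviation changes none of the limits. A player of type $k$ who reports $(j,y)$ therefore loses, in expectation,

$$\sum_iz^i_kD_{kj}(z^i;S)+|y-y_j|^2 .$$

The first term is positive if $k$ and $j$ have different posteriors, and is zero otherwise by Lemma 6.1. So truth-telling is always an equilibrium. If distinct types have distinct posteriors, the loss is positive unless $(j,y)=(k,y_k)$, and the equilibrium is strict. ∎
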